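# The Limits of Leaderboards in Online Learning with Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a learner with delayed feedback can find a Bayes-optimal forecaster by keeping a leaderboard, that is, by scoring each forecaster on its own record and comparing the scores. Garrabrant, Soares and Taylor showed that total loss is an inadequate score when delays are unbounded, and gave an eventually optimal algorithm, EvOp, which tests forecasters against one another. We show that every score is inadequate. For two forecasters and in-order feedback, an eventually optimal leaderboard exists if and only if the delays are bounded. The impossibility covers arbitrary randomized scores, and any fixed number of leaderboards combined in any way. We also give matching bounds. With delay $d$, the best leaderboard needs $\Theta(d\varepsilon^{-2}\log(1/p))$ independent disagreements of size $\varepsilon$ to reach error probability $p$, whereas EvOp's test needs $O(\varepsilon^{-2}\log(1/p))$. Finally, we show that under unbounded delays every reliable way of comparing forecasters has cycles.

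## 1 Introduction

We study the usual way of deciding which forecaster to trust. Each forecaster receives a score, computed from its own predictions and the observed outcomes, and the best score wins. Follow-the-leader, exponential weights and likelihood-ratio tests all work this way. We call such a method a *leaderboard*.

Garrabrant, Soares and Taylor (2016), motivated by the prediction of large computations, considered a setting in which the wait for feedback grows without bound. There a gambler can repeat one bet many times before it is settled, and so overtake the Bayes-optimal forecaster in total loss infinitely often. Their algorithm EvOp avoids this by building a separate test for each pair of forecasters. The test uses only rounds on which that pair disagrees, and waits for each such round to be settled before using another. EvOp converges to the Bayes-optimal predictions whenever one of its forecasters makes them.

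One would like to get the same guarantee from a better score. This would give a single ranking, unaffected by who else is competing, and would allow the standard aggregation methods to be used. There are many candidates. Losses could be reweighted, truncated or subsampled, and forecasters could be penalized for variance or miscalibration. Garrabrant et al. rule out one weighting, and leave open whether a learning rate could at least be tailored to each environment.

We show that none of these can work. For every in-order feedback schedule with unbounded delays, however slowly they grow, we construct a rival that is wrong by at least fifty percentage points infinitely often. No leaderboard, at any time, does appreciably better than a coin toss at choosing between this rival and the Bayes-optimal forecaster. The scores need not be additive, continuous or computable.

We also determine how much leaderboards lose. Suppose that around time $n$ the delay is $n^{\alpha_1}$ and the forecasters disagree once every $n^{\alpha_2}$ rounds. EvOp's test finds the optimal forecaster for all values of the exponents. A leaderboard can do so exactly when $\alpha_1+\alpha_2\le 1$. For a constant delay $d$, leaderboards need a factor of order $d$ more evidence. In both cases a simple weighted loss attains the bound.

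Section 2 defines leaderboards and states the main theorem. Section 3 settles the question about learning rates. Section 4 gives the construction, proves the theorem and states the sharp bounds. Section 5 draws a consequence for pairwise comparisons, and Section 6 lists open problems.

### 1.1 Related Work

The closest result is Section 3 of Garrabrant et al. (2016), which concerns total loss and one decaying learning rate. We borrow their device of a hidden coin shared by a block of outcomes. Logical induction (Garrabrant, Benson-Tilsen, Critch, Soares and Taylor 2016) also copes with long delays. It values each trader at prices that depend on the other traders, so it is not a leaderboard.

Weinberger and Ordentlich (2002) and Joulani, György and Szepesvári (2013) study regret under delay. The standard lower bound there repeats each round for the length of the delay. It applies to all algorithms alike, and does not separate leaderboards from pairwise tests.

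With immediate feedback, Al-Najjar and Weinstein (2008) and Kavaler and Smorodinsky (2019) compare experts by likelihood ratios. The latter show that this test is essentially the only one satisfying their axioms. Sandroni's (2003) impossibility theorem concerns pass/fail tests of a single expert, and leaves such comparisons intact. Henzi and Ziegel (2022) give valid sequential comparisons at a fixed lag. Our upper bounds use the splitting into interleaved subsequences found in their work and in that of Weinberger and Ordentlich.

Lichtendahl and Winkler (2007) show that forecasting competitions reward gambling. Frongillo, Lladser, Thilagar and Waggoner (2023) analyze multiplicative weights on correlated events, and give a hidden-bias example in which the true forecaster is outscored. We know of no earlier lower bound that covers every score on instances that a pairwise test solves.

Our main tool is a dimension-free bound on what comparisons of scores can detect (Lemma 2). Hiding one large difference among many small ones, and conditioning so that two inputs become independent, are ideas from the gap-$\ell_\infty$ problem (Bar-Yossef, Jayram, Kumar and Sivakumar 2004). Guruswami, Manokaran and Raghavendra (2008) analyze arbitrary orderings by adding noise and cutting them into buckets. We also use the level-one inequality (see Talagrand 1996) and a dyadic argument modeled on Young's (1936) bound for Stieltjes integrals. We prove the forms we need.

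## 2 The Leaderboard Model

Outcomes $x_n$ lie in $\{-1,1\}$, predictions lie in $[-1,1]$, and the loss is $\mathcal L(x,y)=(x-y)^2$. A **schedule** is a nondecreasing function $g:\mathbb N\to\mathbb N$ with $g(n)>n$. The observations available at time $n$ are
$$o_{\prec n}=(x_t: g(t)\le n),$$
and the **delays** are the numbers $g(n)-n$. An environment is any distribution over outcome sequences. A forecaster maps each $n$ and $o_{\prec n}$ to a prediction. It is **Bayes-optimal** if it predicts $\mathbb E[x_n\mid o_{\prec n}]$. This is a special case of the model of Garrabrant et al.

**Definition 1.** An **instance** is an environment together with two forecasters $f_1,f_2$, one of which is Bayes-optimal. The other is the **rival**. We write $y_n$ for the optimal forecaster's prediction and $z_n$ for the rival's. Time $n$ is an **$\varepsilon$-disagreement** if $|y_n-z_n|\ge\varepsilon$.

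At a 1-disagreement, the probabilities that the two forecasters assign to $x_n=1$ differ by at least $1/2$. A forecaster's **record** at time $n$ is the list of its first $n$ predictions. A **rule** sees $o_{\prec n}$ and the records $\mathbf r_1,\mathbf r_2$ of $f_1,f_2$, and names one of them the **leader**. We write $W_n$ for the event that the rival leads at time $n$.

**Definition 2.** A **$k$-leaderboard rule** works as follows. Given $n$, $o_{\prec n}$ and an independent random seed, it chooses score functions
$$S_1,\dots,S_k,S'_1,\dots,S'_k:[-1,1]^n\to\mathbb R$$
and a map $\Phi:\{0,1\}^k\to\{1,2\}$. The leader is obtained by applying $\Phi$ to the $k$ bits $\mathbf 1[S_j(\mathbf r_1)>S'_j(\mathbf r_2)]$.

We assume only that these choices are measurable. The scores may be tailored to the schedule and redesigned at every step. They may treat the two forecasters differently, as a prior would. The case $k=1$ is an ordinary leaderboard, and larger $k$ allows, for example, a majority vote among several criteria.

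A predictor **follows** a rule if its prediction $\hat y_n$ is at least as close to the leader's prediction as to the other's. This includes copying the leader. It also includes every mixture in which a forecaster's unnormalized weight depends only on its own record and the observations.

As in Garrabrant et al., a predictor is **eventually optimal** if, on every instance, $|\mathcal L(x_n,\hat y_n)-\mathcal L(x_n,y_n)|\to0$ almost surely. Our main result identifies the schedules on which a leaderboard can achieve this.

**Theorem 1.** *Fix a schedule.*

1. *If the delays are bounded, there is a 1-leaderboard rule such that copying its leader is eventually optimal.*
2. *If the delays are unbounded, then for every $k$, every $k$-leaderboard rule and every $\gamma>0$, there is an instance on which, with probability at least $1/2-\gamma$, the rival leads at infinitely many 1-disagreements. No predictor that follows the rule is eventually optimal.*

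The constant $1/2$ cannot be increased, since a rule could choose a permanent leader by tossing a coin.

We will divide time into **blocks**. Let $n_1=1$, $n_{b+1}=g(n_b)$, $B_b=\{n_b,\dots,n_{b+1}-1\}$ and $N_b=|B_b|$. Since $g$ is nondecreasing,
$$n_{b+1}\le g(t)\le n_{b+2}\qquad(t\in B_b).\tag{1}$$
Thus no outcome is revealed during its own block, and the delays are bounded if and only if the $N_b$ are.

## 3 Difficulties with Learning Rates

In the environment $P^\#$ of Garrabrant et al., block $b$ has length $10^{b-1}$. All its outcomes equal one fresh fair coin, which is revealed when the block ends. The optimal prediction is always $0$. Even this environment, known in advance, has no adequate learning rate.

**Proposition 1.** *Let $w_1,w_2,\dots$ be positive weights, and rank forecasters by their weighted loss on the revealed outcomes. In $P^\#$ there is a rival that, with probability at least $1/2$, leads at infinitely many 1-disagreements.*

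*Proof.* The rival predicts $1$ on a set $G$ and $0$ elsewhere. At $t\in G$ it gains $w_t$ on the optimal forecaster if $x_t=1$, and loses $3w_t$ otherwise.

If $\inf_t w_t=0$, choose an infinite set $G\ni1$ with $3\sum_{t\in G\setminus\{1\}}w_t<w_1$. When $x_1=1$, the rival leads from time 2 onward.

Otherwise the block weights $\bar w_b=\sum_{t\in B_b}w_t$ tend to infinity. Choose $b_1<b_2<\cdots$ with $\bar w_{b_i}>3\sum_{j<i}\bar w_{b_j}$, and let $G$ be the union of these blocks. Whenever coin $b_i$ equals $1$, the rival leads throughout block $b_{i+1}$. Almost surely this happens infinitely often. ∎

Weighted loss does catch a rival that is wrong often enough. The **block-averaged leaderboard** ranks forecasters at time $n$ by the sum of their average losses in the blocks $b$ with $n_{b+2}\le n$. Write
$$\Delta_b=\frac1{N_b}\sum_{t\in B_b}(y_t-z_t)^2 .$$

**Lemma 1.** *On every instance, almost surely on the event $\sum_b\Delta_b=\infty$, the optimal forecaster leads the block-averaged leaderboard at all sufficiently large times.*

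*Proof.* Let $\ell_t=\mathcal L(x_t,z_t)-\mathcal L(x_t,y_t)$, and set
$$Z_t=\exp\Big(\frac{(z_t-y_t)^2}{8}-\frac{\ell_t}{4}\Big)=\exp\Big(\frac{(z_t-y_t)(x_t-y_t)}2-\frac{(z_t-y_t)^2}8\Big).$$
Hoeffding's lemma gives
$$\mathbb E[Z_t\mid o_{\prec t}]\le1.\tag{2}$$

Let $\bar Z_b$ be the geometric mean of the $Z_t$ over $B_b$. It is at most their arithmetic mean, so $\mathbb E[\bar Z_b\mid o_{\prec n_b}]\le1$. By (1), it is determined by $o_{\prec n_{b+2}}$. The running products of $\bar Z_b$ over even $b$ and over odd $b$ are therefore nonnegative supermartingales, and are almost surely bounded. Taking logarithms, there is an almost surely finite $C$ such that, for all $T$,
$$\sum_{b\le T}\frac1{N_b}\sum_{t\in B_b}\ell_t\ \ge\ \frac12\sum_{b\le T}\Delta_b-C .$$
If $\sum_b\Delta_b=\infty$, the right side is eventually positive. ∎

The rivals of Proposition 1 would not fool an arbitrary score, because their records look nothing like the optimal one. We need a rival whose record, jointly with the outcomes, has almost the same distribution as the optimal record. Even this is insufficient. The two records are dependent, and one of two identically distributed scores can exceed the other with probability close to 1. The next section deals with both problems.

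## 4 The Disguised Rival

Our rival occasionally *blunders*, predicting the negative of the correct value. On all other rounds it *wobbles*, deviating only slightly from the correct value. In each block, a hidden and slightly biased coin decides whether the wobbles tend to help or hurt. We arrange that exchanging the two forecasters looks like flipping this coin.

Fix $\varepsilon,\kappa\in(0,1]$ and put $a=\varepsilon/\sqrt2$. Some blocks are declared **active**. In the others, both forecasters predict $0$ and the outcomes are independent fair coins. Each active block has an integer $L\ge64$ divisible by 4, and a number $0<\delta\le\kappa/L^2$. We omit the block subscript when possible. Define
$$c(u)=a\cos\frac{2\pi u}{L},\qquad \lambda=\frac{1+2\cos(2\pi/L)}3,$$
$$\tau=\frac{2\delta}{(1-\delta)(1-\lambda)},\qquad M=\frac{L}{20a},\qquad \beta=\frac{1+\tau}{M}.$$
Since $1-\lambda=\frac43\sin^2(\pi/L)\ge16/(3L^2)$, we have
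$$(1-\delta)\tau\le\tfrac38\delta L^2,\qquad \tau\le1,\qquad \beta\le 29\varepsilon/L<1/2 .\tag{3}$$

**The forecasters.** Independently for each time $n$ in an active block, draw $U_n$ uniformly from $\mathbb Z_L$ and then draw $V_n$ as follows.

- With probability $1-\delta$, add to $U_n$ a uniform element of $\{-1,0,1\}$. This is a wobble.
- With probability $\delta$, add $L/2$. This is a blunder.

Set $y_n=c(U_n)$ and $z_n=c(V_n)$. One further fair coin decides which of the sequences $y,z$ is called $f_1$.

**The environment.** With these draws fixed, each active block receives an independent hidden coin $\xi\in\{-1,1\}$ of mean $\beta$. Given the hidden coins, the outcomes are independent, and $x_n$ has mean $\psi_\xi(U_n,V_n)$, where
$$\psi_\xi(u,v)=\frac{c(u)+c(v)}2+\Lambda_\xi\,\frac{c(u)-c(v)}2,\qquad
\Lambda_\xi=\begin{cases}M\xi-\tau&\text{at a wobble,}\\ 1&\text{at a blunder.}\end{cases}$$
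This is a valid mean. At a blunder it equals $c(u)$. At a wobble $|c(u)-c(v)|\le2\pi a/L$, so in either case
$$|\psi_\xi|\le a+(M+1)\frac{\pi a}{L}\le0.9 .\tag{4}$$

Because $M\beta-\tau=1$, the mean of $x_n$ in this environment is exactly $y_n$. Blocks are independent, and by (1) only earlier blocks have been observed at time $n$. Hence $y$ is Bayes-optimal for every value of the draws, and we have defined a random instance.

Let $D_n$ be the event that $n$ is an $\varepsilon$-disagreement. These events are independent. At a blunder, $|y_n-z_n|=\sqrt2\,\varepsilon\,|\cos(2\pi U_n/L)|$. For each $u$, this is at least $\varepsilon$ for one of $U_n=u$ and $U_n=u+L/4$. So in an active block,
$$\Pr(D_n)\ge\delta/2 .\tag{5}$$

Write $P$ for the joint law of the instance, the hidden coins, the outcomes and the rule's seed. Write $Q$ for the law obtained by making the hidden coins fair. Let $\sigma=\sum_b\beta_b^2$, summed over active blocks. For every event $A$,
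$$|P(A)-Q(A)|\le\sqrt{e^\sigma-1},\qquad P(A)\ge e^{-2\sigma}Q(A)^2.\tag{6}$$
To see this, restrict to finitely many blocks, where $R=dP/dQ=\prod_b(1+\beta_b\xi_b)$. Then $\mathbb E_QR^2\le e^\sigma$ and $\mathbb E_QR^{-1}=\prod_b(1-\beta_b^2)^{-1}\le e^{2\sigma}$. Both inequalities follow by Cauchy–Schwarz, and they extend to all events by the monotone class theorem.

### 4.1 Proof of Theorem 1

We use three more lemmas. The first says that a few comparisons cannot distinguish two noisy couplings of the same marginals, however many coordinates there are. The second shows that exchanging our forecasters produces such a pair of couplings. The third chooses the parameters.

**Lemma 2.** *Let $\eta,\theta>0$. For each $i$ in a finite set, let $\mu_i,\nu_i$ be probability distributions on $\{0,\dots,L_i-1\}^2$, where $L_i\ge2$. Suppose that:*

1. *$\mu_i$ and $\nu_i$ have the same first marginal and the same second marginal;*
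2. *$\mu_i(u,v)\ge\eta/L_i$ and $\nu_i(u,v)\ge\eta/L_i$ whenever $|u-v|\le1$;*
3. *the sums $F_i(s,t)=\sum_{u\le s,\,v\le t}(\mu_i-\nu_i)(u,v)$ satisfy $|F_i(s,t)|\le\theta/L_i^2$.*

*Let $\Gamma(U,V)$ be any $[0,1]$-valued function of $k$ bits $\mathbf 1[S_j(U)>S_j'(V)]$, where the $S_j,S'_j$ are arbitrary real functions of the vectors $U=(U_i)$ and $V=(V_i)$. Then*
$$\big|\mathbb E_{\otimes\mu_i}\Gamma-\mathbb E_{\otimes\nu_i}\Gamma\big|\le(28k)^{2k}\,\theta/\eta .$$

The two product measures may be almost mutually singular, so the restriction to comparisons is essential. Roughly, equality of the marginals makes the effect of coordinate $i$ a product of two influences, one on each side. The squares of these influences have bounded sum. The proof is in Appendix A.

From now on let $K=40(28k)^{2k}$.

**Lemma 3.** *For every $k$-leaderboard rule and every $n$,*
$$Q(W_n)\ge\tfrac12-K\kappa,\qquad Q(W_n\cap D_n)\ge(\tfrac12-K\kappa)\,Q(D_n).$$

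*Proof.* In an active block, let $p$ be the law of $(U_t,V_t)$. It is symmetric and has uniform marginals, so $\sum_{u,v} p(u,v)\psi_\xi(u,v)=0$. Given only the hidden coins, the outcomes are therefore independent and fair.

Let $\zeta_b=\xi_b$ if $f_1$ is the optimal forecaster, and $\zeta_b=-\xi_b$ otherwise. Condition on the seed, the $\zeta_b$, the outcomes $x_1,\dots,x_{n-1}$, and the predictions of $f_1$ and $f_2$ at time $n$. Under $Q$, these data are independent of which forecaster is optimal. Here we use that the hidden coins are fair, and that $(y_n,z_n)$ is exchangeable and independent of the hidden coins and of all earlier rounds. The data determine $D_n$, the score functions and $\Phi$.

For active times $t<n$, consider the positions in $\mathbb Z_L$ of $f_1$ and $f_2$, in that order. Given the data and the identity of the optimal forecaster, these pairs are independent. Their laws are
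$$\mu_t(u,v)=p(u,v)\big(1+x_t\psi_\zeta(u,v)\big)\quad\text{if $f_1$ is optimal,}$$
$$\nu_t(u,v)=p(u,v)\big(1+x_t\psi_{-\zeta}(v,u)\big)\quad\text{if $f_2$ is optimal.}$$
We identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$ and check the hypotheses of Lemma 2. Subtracting,
$$(\mu_t-\nu_t)(u,v)=x_t\,p(u,v)\,\big(c(u)-c(v)\big)\times\begin{cases}-\tau&\text{at a wobble,}\\1&\text{at a blunder.}\end{cases}\tag{7}$$

*Hypothesis 1.* The average of $c$ over $u-1,u,u+1$ is $\lambda c(u)$. The sum of (7) over $v$ is therefore
$$\frac{x_tc(u)}L\big(2\delta-(1-\delta)(1-\lambda)\tau\big)=0 .$$
Since (7) is antisymmetric in $(u,v)$, its sum over $u$ also vanishes.

*Hypothesis 2.* By (4), both laws are at least $0.1(1-\delta)/(3L)\ge1/(40L)$ when $|u-v|\le1$.

*Hypothesis 3.* By antisymmetry and Hypothesis 1, it suffices to sum (7) over $[0,s]\times[0,s']$ with $s\le s'\le L-2$. The square $[0,s]^2$ contributes zero. The only wobble that can lie in the remainder is $(s,s+1)$. By (3), its contribution has absolute value at most
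$$\frac{1-\delta}{3L}\cdot\frac{2\pi a}{L}\cdot\tau\le\frac{\pi a\delta}4 .$$
Blunders contribute at most $2a\delta$. The total is at most $2\delta\le2\kappa/L^2$.

Lemma 2 thus applies with $\eta=1/40$ and $\theta=2\kappa$. The conditional probability that $f_1$ leads differs by at most $2K\kappa$ between the two equally likely cases. The conditional probability of $W_n$ is therefore at least $1/2-K\kappa$, which gives both claims. ∎

**Lemma 4.** *Let $(\rho_b)$ be positive and summable, and let $0<\gamma<1/2$. The parameters can be chosen, with $\varepsilon=1$, so that:*

- *$K\kappa=\gamma/2$;*
- *$|P(A)-Q(A)|\le\gamma/2$ for every event $A$;*
- *$\Pr(D_n)\ge\rho_b$ for all large $b$ and all $n\in B_b$.*

*Proof.* Set $\kappa=\gamma/(2K)$ and activate the blocks $b\ge b_0$. Let $\delta_b=2\rho_b$, and let $L_b$ be the largest multiple of 4 with $L_b^2\le\kappa/\delta_b$. If $b_0$ is large, then $L_b\ge64$ and $L_b^2\ge\kappa/(4\delta_b)$. By (3),
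$$\sigma\le\frac{8\cdot 29^2}{\kappa}\sum_{b\ge b_0}\rho_b,$$
which tends to zero as $b_0\to\infty$. Now apply (5) and (6). ∎

*Proof of Theorem 1.* Suppose the delays are bounded, and copy the leader of the block-averaged leaderboard. If $\sum_b\Delta_b=\infty$, then by Lemma 1 we almost surely copy the optimal forecaster from some time on. Otherwise $y_n-z_n\to0$, because the $N_b$ are bounded. In both cases the difference in losses tends to zero.

Now suppose the delays are unbounded. We may assume $\gamma<1/2$. Choose $b_1<b_2<\cdots$ with $N_{b_i}\ge2^i$. Let $\rho_{b_i}=2^{-i}$, and let $\rho_b=2^{-b}$ for all other $b$. Then $\sum_b\rho_b<\infty$ and $\sum_b\rho_bN_b=\infty$. Use the parameters of Lemma 4, so that $q_T=\sum_{n\le T}Q(D_n)\to\infty$. For large $T$, put
$$X_T=\frac1{q_T}\sum_{n\le T}\mathbf 1_{W_n\cap D_n},\qquad X_T'=\frac1{q_T}\sum_{n\le T}\mathbf 1_{D_n}.$$
We have $X_T\le X'_T$. By independence, $X'_T$ has mean 1 and variance at most $1/q_T$. Lemma 3 gives
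$$\mathbb E_Q\min(X_T,1)\ \ge\ \mathbb E_QX_T-\mathbb E_Q|X_T'-1|\ \ge\ \frac{1-\gamma}2-q_T^{-1/2}.$$

Let $A$ be the event that $W_n\cap D_n$ occurs infinitely often. Outside $A$ we have $X_T\to0$, so bounded convergence gives $Q(A)\ge(1-\gamma)/2$. Hence $P(A)\ge1/2-\gamma$. Since $P$ is an average over instances, some fixed instance satisfies the same bound.

Finally, on $W_n\cap D_n$ a predictor that follows the rule has $|\hat y_n-y_n|\ge1/2$. Therefore
$$|\mathcal L(x_n,\hat y_n)-\mathcal L(x_n,y_n)|=|\hat y_n-y_n|\,\big(|x_n-\hat y_n|+|x_n-y_n|\big)\ge1/4,$$
and the predictor is not eventually optimal. ∎

### 4.2 Bounds

How often can a rival be wrong and still escape every leaderboard? The series in Lemma 1 gives the exact threshold.

**Theorem 2.** *Fix a schedule.*

1. *On every instance, the block-averaged leaderboard settles on the optimal forecaster almost surely on the event $\sum_b\Delta_b=\infty$.*
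2. *Let $(\rho_b)$ be positive and summable, and fix $k$ and $\gamma>0$. There is a random instance in which 1-disagreements occur independently, with probability at least $\rho_b$ at each time in $B_b$ for all large $b$, and in which every $k$-leaderboard rule has $\Pr(W_n)\ge1/2-\gamma$ at every time $n$.*

*Proof.* Part 1 is Lemma 1. Part 2 follows from Lemmas 3 and 4. ∎

On the schedule of $P^\#$, for example, we may take $\rho_b=b^{-2}$. The rival is then off by fifty percentage points on an $\Omega(1/\log^2n)$ fraction of the first $n$ rounds, and no leaderboard detects it.

Garrabrant et al. bound the convergence time of EvOp in terms of the delays and the gaps between disagreements. For leaderboards, these two quantities decide whether convergence is possible at all.

**Corollary 1.** *Let $\alpha_1,\alpha_2\in(0,1]$ and $g(n)=n+\lceil n^{\alpha_1}\rceil$. Consider the instances in which, almost surely, the interval $[n,n+n^{\alpha_2}]$ contains a 1-disagreement for all large $n$. For any $k\ge1$, some $k$-leaderboard rule almost surely settles on the optimal forecaster in every such instance if and only if $\alpha_1+\alpha_2\le1$.*

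For finite-time bounds, let $s_1$ be the first $\varepsilon$-disagreement, and let $s_{i+1}$ be the first one at or after time $g(s_i)$. This is an *independent subsequence* in the sense of Garrabrant et al. The **head-to-head rule** picks the forecaster with the smaller loss on those $s_i$ that have been revealed. It is the comparison underlying EvOp, at a single scale $\varepsilon$. Define the error of any rule after $m$ independent disagreements to be
$$\operatorname{err}(m)=\sup_{\text{instances}}\ \sup_n\ \Pr\big(W_n\text{ and }g(s_m)\le n\big).$$

**Theorem 3.** *Let $g(n)=n+d$, where $d\ge1$. Let $m\ge1$ and $0<\varepsilon\le1$.*

1. *The head-to-head rule has $\operatorname{err}(m)\le\exp(-m\varepsilon^2/8)$.*
2. *Ranking by total revealed loss has $\operatorname{err}(m)\le\exp(-m\varepsilon^2/(8d))$.*
3. *Every $k$-leaderboard rule has*
$$\operatorname{err}(m)\ge\max\Big\{\frac{e^{-X}}{16},\ \frac12-X^{1/4}\Big\},\qquad\text{where } X=2^{30}(28k)^{2k}\,\frac{m\varepsilon^2}{d}.$$

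Corollary 1 is proved in Appendix B and Theorem 3 in Appendix C.

For fixed $k$ and $p\le1/4$, the best $k$-leaderboard rule therefore needs $m=\Theta(d\varepsilon^{-2}\log(1/p))$ to reach error $p$. The head-to-head rule needs only $O(\varepsilon^{-2}\log(1/p))$. Up to constants, total loss is already the best possible score.

## 5 The Ordinal Setting

One might drop numerical scores and ask only for a consistent standard of comparison. For each $n$ and $o_{\prec n}$, let $\succ$ be an asymmetric relation on records, read as "is better than." Call the standard **reliable** if, on every instance, almost surely the optimal record beats the rival's at all but finitely many 1-disagreements. Appendix C shows that the head-to-head comparison with $\varepsilon=1$ is reliable on every schedule.

**Corollary 2.** *If the delays are unbounded, every reliable standard has cycles. That is, for infinitely many $n$ there are observations $o_{\prec n}$ and records with*
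$$\mathbf r_1\succ\mathbf r_2\succ\cdots\succ\mathbf r_j\succ\mathbf r_1 .$$

*Proof.* Take the random instance in the proof of Theorem 1, with $k=1$ and $\gamma=1/4$. It does not depend on the rule, and it has finitely many possible records at each time. Suppose $\succ$ is acyclic for all large $n$ and all $o_{\prec n}$. Extend it to a linear order on the possible records, and score each record by its position. By reliability, the rival almost surely leads this leaderboard at only finitely many 1-disagreements. But we showed that it leads at infinitely many with probability at least $1/4$. ∎

This resembles Arrow's (1951) theorem. Under unbounded delays, a method of comparing forecasters cannot be reliable, transitive and independent of third forecasters all at once. EvOp obtains its ranking by giving up the last property: it takes each forecaster's worst result against all the others.

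## 6 Conclusions

The guarantees of EvOp cannot be recovered by scoring forecasters separately. On any unbounded schedule, every leaderboard loses eventual optimality. With a constant delay, every leaderboard loses a factor of the delay in the evidence it needs. Simple weighted losses match these lower bounds.

Two questions remain. Our constants grow like $k^{2k}$, up to exponential factors, so Theorem 3 shows only that $\Omega(\log d/\log\log d)$ leaderboards are needed to match the head-to-head rule. We do not know the true number. Our hard instances are also drawn at random, so their forecasters need not be efficiently computable. For the application to large computations, it would be useful to have a version in which both the forecasters and the scores run in polynomial time.

## Appendix A. Proof of Lemma 2

We first define the influence of a coordinate on a tuple of scores. The important feature is that it does not depend on the scores against which they are compared.

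**Lemma 5.** *To each $k$-tuple $S$ of real functions on a finite cube $\{-1,1\}^I$ one can assign numbers $A_i(S)\ge0$, for $i\in I$, such that*
$$\sum_iA_i(S)^2\le2(7k)^{2k}\tag{8}$$
*and the following holds. Let $S,S'$ be two such tuples, let $\omega,\omega'$ be independent uniform points of the cube, and let $\Gamma$ be a $[0,1]$-valued function of the bits $\mathbf 1[S_j(\omega)>S'_j(\omega')]$. Then, for each $i$,*
$$|\mathbb E[\omega_i\omega_i'\Gamma]|\le4^kA_i(S)A_i(S').\tag{9}$$

*Proof.* For each $j$, list the cube in nondecreasing order of $S_j$, breaking ties in a fixed way. For $0\le l\le|I|$, let $\mathcal P_{j,l}$ be the partition of this list into $2^l$ consecutive runs of equal length. For $\mathbf l=(l_1,\dots,l_k)$, define a vector indexed by $\prod_j\mathcal P_{j,l_j}$ by
$$\mathbf a_{i,\mathbf l}(C_1,\dots,C_k)=\mathbb E[\omega_i\mathbf 1_{C_1\cap\dots\cap C_k}].$$
Set $A_i(S)=\sum_{\mathbf l}\|\mathbf a_{i,\mathbf l}\|_2$. Primes will denote the corresponding objects for $S'$.

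*Proof of (8).* Let $C$ be a subset of the cube of probability $q>0$, and let $v=\mathbb E[\omega\mid C]$. By Jensen's inequality,
$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,\omega\rangle}\mid C]\le q^{-1}e^{\|v\|^2/2}.$$
This gives the level-one inequality $\|v\|^2\le2\ln(1/q)$. Hence
$$\sum_i\mathbb E[\omega_i\mathbf 1_C]^2\le2q^2\ln(1/q)\le2q^{3/2}.$$

For fixed $\mathbf l$, the sets $C_1\cap\dots\cap C_k$ partition the cube, and each has probability at most $2^{-\max_jl_j}$. Therefore
$$\sum_i\|\mathbf a_{i,\mathbf l}\|_2^2\le2\cdot2^{-\max_jl_j/2}\le 2\cdot 2^{-(l_1+\dots+l_k)/(2k)}.$$
Minkowski's inequality now gives
$$\Big(\sum_iA_i(S)^2\Big)^{1/2}\le\sqrt2\,\big(1-2^{-1/(4k)}\big)^{-k}\le\sqrt2\,(7k)^k .$$

*Proof of (9).* The function $\Gamma$ is a combination, with coefficients in $[0,1]$, of $2^k$ products $\prod_j\Gamma_j$, where each $\Gamma_j$ is the $j$th bit or its complement. It suffices to prove the bound $2^kA_i(S)A_i(S')$ for each product. Note that $\Gamma_j$ is monotone in each argument along the corresponding $j$th list.

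Let $E_{j,l}$ be the operator that averages over the runs of $\mathcal P_{j,l}$, and let $E_{j,-1}=0$. The operators $H_{j,l}=E_{j,l}-E_{j,l-1}$ sum to the identity. So
$$\Gamma_j=\sum_{l,l'}G_j^{l,l'},\qquad\text{where } G_j^{l,l'}=(H_{j,l}\otimes H'_{j,l'})\Gamma_j .$$
Each $G_j^{l,l'}$ is constant on products of runs, and we view it as a $2^l\times2^{l'}$ matrix.

We claim that this matrix has operator norm at most 2. Let $h$ be a monotone $[0,1]$-valued function on the $j$th list for $S'$. If $l'\ge1$, consider a run of level $l'-1$ on whose two halves $h$ has averages $h_1$ and $h_2$. On those halves $H'_{j,l'}h$ takes the values $\pm(h_1-h_2)/2$. By monotonicity, the $2^{l'}$ values of $H'_{j,l'}h$ therefore have absolute sum at most 1. This also holds for $l'=0$.

For fixed $\omega$, the function $(H_{j,l}\Gamma_j)(\omega,\cdot)$ is a difference of two such functions $h$. Each row of $G_j^{l,l'}$ thus has absolute sum at most 2. The same holds for each column, and the claim follows from Schur's test.

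Finally, by independence of $\omega$ and $\omega'$,
$$\mathbb E\Big[\omega_i\omega_i'\prod_j\Gamma_j\Big]=\sum_{\mathbf l,\mathbf l'}\mathbf a_{i,\mathbf l}^{\mathsf T}\Big(\bigotimes_jG_j^{l_j,l_j'}\Big)\mathbf a'_{i,\mathbf l'} .$$
Each tensor product has operator norm at most $2^k$, which gives the required bound. ∎

*Proof of Lemma 2.* For $r\in[0,1]$, let $\mu_i^r=r\mu_i+(1-r)\nu_i$ and $\varphi(r)=\mathbb E_{\otimes\mu^r_i}\Gamma$. We fix $r$ and bound $\varphi'(r)$.

Put $w_i=2\eta/L_i$. Each point lies in at most two of the squares $\{s,s+1\}^2$, for $0\le s\le L_i-2$. By Hypothesis 2, $\mu_i^r$ is therefore a mixture of the uniform distributions on these squares, each with weight $w_i$, and of point masses. Let the label $J_i$ record the mixture component, and write $J_i=s$ for the square $\{s,s+1\}^2$. The labels are independent.

Given $J=(J_i)$, the coordinates labeled by point masses are fixed. The others have the form
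$$U_i=J_i+\frac{1+\omega_i}2,\qquad V_i=J_i+\frac{1+\omega'_i}2,$$
for independent uniform sign vectors $\omega,\omega'$. The scores thus become tuples of functions on a cube. Let $A_i(J)$ and $A'_i(J)$ be the numbers that Lemma 5 assigns to these two tuples, and set them to zero when $J_i$ is a point mass.

By Hypothesis 1, $F_i(s,t)=0$ when $s$ or $t$ equals $L_i-1$. Writing $e_s$ for the point mass at $s$, we obtain
$$\mu_i-\nu_i=\sum_{s,t=0}^{L_i-2}F_i(s,t)\,(e_s-e_{s+1})\otimes(e_t-e_{t+1}),\tag{10}$$
since both sides have the same cumulative sums.

The derivative $\varphi'(r)$ is the sum over $i$ of the integrals of $\Gamma$ against $(\mu_i-\nu_i)\otimes\bigotimes_{i'\ne i}\mu_{i'}^r$. Consider the $(s,t)$ term of (10), and condition on the other labels $J_{-i}$. The resulting integral is $4F_i(s,t)\,\mathbb E[\omega_i\omega_i'\Gamma]$, where $U$ is generated from the labels $(J_{-i},s)$ and $V$ from the labels $(J_{-i},t)$. By (9) and Hypothesis 3,
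$$\begin{aligned}
|\varphi'(r)|&\le4^{k+1}\sum_i\frac{\theta}{L_i^2}\ \mathbb E\sum_{s,t}A_i(J_{-i},s)\,A'_i(J_{-i},t)\\
&\le4^{k+1}\sum_i\frac{\theta}{2L_i}\ \mathbb E\sum_s\big(A_i(J_{-i},s)^2+A_i'(J_{-i},s)^2\big)\\
&=4^{k+1}\sum_i\frac{\theta}{2L_iw_i}\ \mathbb E\big[A_i(J)^2+A'_i(J)^2\big].
\end{aligned}$$
Now $L_iw_i=2\eta$, and (8) holds for each value of $J$. Hence
$$|\varphi'(r)|\le4^{k+1}(7k)^{2k}\,\theta/\eta\le(28k)^{2k}\,\theta/\eta .$$
Integrating over $r$ completes the proof. ∎

## Appendix B. Proof of Corollary 1

Suppose $\alpha_1+\alpha_2\le1$. A 1-disagreement at time $t$ contributes at least $1/\lceil t^{\alpha_1}\rceil$ to $\sum_b\Delta_b$. For large $j$, the interval $[4^j,4^{j+1})$ contains $\Omega(4^{j(1-\alpha_2)})$ such times, so it contributes $\Omega(4^{j(1-\alpha_1-\alpha_2)})$. The series diverges, and Lemma 1 applies.

Suppose instead that $\alpha_1+\alpha_2>1$. Choose $\alpha$ with $1-\alpha_1<\alpha<\alpha_2$, and let $\rho_b=n_b^{-\alpha}$. Since $N_b\ge n_b^{\alpha_1}$ and $n_{b+1}\le2n_b$,
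$$\sum_b\rho_b\le\sum_bN_b\,n_b^{-\alpha_1-\alpha}\le4\sum_tt^{-\alpha_1-\alpha}<\infty .$$

Take the random instance of Theorem 2 with $\gamma=1/4$. For large $n$, the probability that $[n,n+n^{\alpha_2}]$ contains no 1-disagreement is at most $\exp(-n^{\alpha_2}(2n)^{-\alpha})$, which is summable. By the Borel–Cantelli lemma, the instance almost surely belongs to the stated class. A rule that succeeded on the whole class would have $P(W_n)\to0$. This contradicts $P(W_n)\ge1/4$. ∎

## Appendix C. Proof of Theorem 3

*Part 1.* This argument applies to any schedule. The $s_i$ are stopping times for the observations. Set $s_i=\infty$ when it does not exist, and $Z_\infty=1$. Since $Z_{s_i}$ is known by time $s_{i+1}$, inequality (2) shows that $\prod_{i\le j}Z_{s_i}$ is a nonnegative supermartingale in $j$, starting from 1.

Suppose that for some $j\ge m$ with $s_j<\infty$, the rival's loss on $s_1,\dots,s_j$ is at most the optimal forecaster's. Then this product is at least $e^{m\varepsilon^2/8}$. By Ville's maximal inequality, the probability that this ever happens is at most $e^{-m\varepsilon^2/8}$. Letting $m\to\infty$ also proves the reliability claimed in Section 5.

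*Part 2.* Split the times $t\le n-d$ into residue classes modulo $d$. By (2), the product of the $Z_t$ over each class has mean at most 1. By the inequality of arithmetic and geometric means,
$$\mathbb E\prod_{t\le n-d}Z_t^{1/d}\le1 .$$
If the rival leads and $g(s_m)\le n$, the product is at least $e^{m\varepsilon^2/(8d)}$. Markov's inequality gives the bound.

*Part 3.* Let $0<\gamma<1/2$. Use the construction of Section 4 with
$$\kappa=\frac{\gamma}{3K},\qquad L=64\lceil\sqrt d\,\rceil,\qquad\delta=\frac\kappa{L^2}.$$
Put $q=2^{-16}\kappa$ and $T=\lceil3m/(q\gamma)\rceil$. Activate the first $2T$ blocks, and let $n=2Td+1$.

We have $2^{12}d\le L^2\le2^{14}d$. By (5), each active block independently contains an $\varepsilon$-disagreement with probability at least
$$1-e^{-\delta d/2}\ge\delta d/4\ge q .$$
In independent trials with success probability $q$, the mean waiting time for $m$ successes is $m/q$. So by Markov's inequality, with probability at least $1-\gamma/3$, at least $m$ of the $T$ odd active blocks contain an $\varepsilon$-disagreement. Times in distinct odd blocks are more than $d$ apart, and all these blocks are revealed by time $n$. On this event the greedy sequence therefore satisfies $g(s_m)\le n$.

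Let $A=W_n\cap\{g(s_m)\le n\}$. Lemma 3 gives $Q(A)\ge1/2-2\gamma/3$. By (3),
$$\sigma\le2T\,\frac{29^2\varepsilon^2}{2^{12}d}\le\frac{T\varepsilon^2}{d}\le\frac{2^{20}Km\varepsilon^2}{\gamma^2d}\le\frac{X}{16\gamma^2}.$$

First take $\gamma=3/8$. Then $Q(A)\ge1/4$ and $2\sigma\le X$, so (6) gives $P(A)\ge e^{-X}/16$.

The other bound is trivial unless $X^{1/4}<1/2$, and in that case we take $\gamma=X^{1/4}$. Then $\sigma\le\gamma^2/16$, so $\sqrt{e^\sigma-1}\le\gamma/3$. Now (6) gives $P(A)\ge1/2-\gamma$.

In both cases $P(A)$ is an average over instances, and so is at most $\operatorname{err}(m)$. ∎
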